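# MEAN PATTERN MOTION IS POLYGON LENGTH: SIMPLER PROOFS FOR EQUAL-NORM STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multivariate stream can have the same norm whether its spatial pattern stays fixed or moves. For noiseless rank-1 equal-norm pairs, Anonymous (2027) showed that mean pattern motion tells these cases apart on three path classes under lag conditions, while no test built from norms and even-length block angles covers all three. We give a simpler proof. At lag Δ, total motion is the combined length of Δ interleaved polygons. Separation by a pair-specific threshold follows at once, for every nonconstant path and every lag, and the drift rate follows from the definition of length. We also reprove the online steady-drift guarantee and its tracking lemma, in the same known-rank model with independent isotropic sub-Gaussian noise. That proof uses one scalar exponential moment, an average over a ball, and the min–max principle.

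## 1 INTRODUCTION

An environmental field can change because a fixed pattern is driven harder or because the pattern moves. Anonymous (2027), hereafter *the source*, asks which monitors can tell the difference when norms agree. Its main result is a map of what succeeds and fails on steady drift, leave-and-return, and equal hopping. That map consists of its identifiability and complementarity theorems (Theorems 2–3), which rest on its Theorem 1. Its Theorem 4 carries the drift case over to noisy data. We prove all four under the same numbering, using none of the source's lemmas. Table 1 shows where the arguments differ.

Table 1: Ingredients of the two proofs.

| Step | Source | This paper |
|---|---|---|
| Separation | A lower bound for each class, with lag conditions | A polygon of length zero is a point |
| Drift rate | Riemannian chord–arc comparison in normal coordinates | Length is the supremum over inscribed polygons |
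| Covariance error | A quoted bound, attributed to truncation, matrix Bernstein, and a net | One scalar moment, averaged over a ball |
| Subspace error | Eigengap stability, an intermediate subspace, and two Davis–Kahan/Wedin steps | Invert the normalised covariance on its leading space |

**Related work.** Higuchi (1988) measures a time series by splitting its lagged increments into residue classes; Liehr & Massopust (2019) analyse that method. We borrow the splitting and combine it with Jordan's classical approximation of length by polygons. Sample covariances are usually controlled by a net and Bernstein's inequality (Vershynin, 2018). Closest to our argument is Zhivotovskiy (2021, Prop. 2), who follows Catoni's variational method and uses uniform measures on balls. We keep the balls and replace entropy duality by a pointwise inequality. Our subspace step specialises the residual idea of Davis & Kahan (1970) to a projector. For general forms, see Vu & Lei (2013), Yu et al. (2015), and Duchi et al. (2022, Thm. 2.1).

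**Research gap.** The source gives the only earlier proof of these theorems that we know. It treats separation as a consequence of three rate estimates and imports both halves of its tracking bound. Separation needs none of those estimates, and both halves have short direct proofs in this model.

**Our contributions.** **(1)** One polygon identity gives noiseless separation and the drift rate (§4). Separation no longer needs one-way motion, non-folding, or an odd lag. **(2)** We prove the tracking bound with explicit constants and without its minimum-window and slow-drift hypotheses (§5). The remaining steps are already short in the source: rotational symmetry, block cancellation, hop counting, and the passage from tracking to risk. We retain those ideas and include full proofs.

## 2 Problem formulation: fixed and moving patterns

**Model and scores.** We observe $x_t=U_ta_t+\varepsilon_t\in\mathbb R^n$ for $1\le t\le T$, where $U_t$ has $k$ orthonormal columns. Their span is $S_t$, with orthogonal projector $P_t$. Matrix norms are operator norms.

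The distance $d_{\rm Gr}(S,S')$ is the Euclidean norm of the vector of principal angles. We use two standard facts (Stewart & Sun, 1990; Edelman et al., 1998). First, $d_{\rm Gr}$ is a metric. Second, $\|P_S-P_{S'}\|$ is the sine of the largest angle, which is the largest distance from a unit vector of $S'$ to $S$. Hence

$$\|P_S-P_{S'}\|\le\min\{1,d_{\rm Gr}(S,S')\},\qquad d_{\rm Gr}(S,S')\le\tfrac\pi2\sqrt k\,\|P_S-P_{S'}\|.\tag{1}$$

Following the source, we put $S_s=S_1$ for $s\le0$. For a lag $1\le\Delta\le T$, define

$$e_t=\|P_tx_t\|^2,\quad \eta_t=d_{\rm Gr}(S_t,S_{t-1}),\quad v_t=d_{\rm Gr}(S_t,S_{t-\Delta}),\quad \bar\eta_\Delta=\frac1T\sum_{t=1}^Tv_t.$$

The last quantity is *mean pattern motion*, and $\bar\eta$ abbreviates $\bar\eta_1$.

**Construction 1** (Matched pair). Take a unit vector $r$, an angle $\psi\in(0,\pi/2)$, unit vectors $u_t$ with $|\langle u_t,r\rangle|=\cos\psi$, and nonzero amplitudes $\alpha_t$. The *stronger-forcing* and *pattern-change* branches are

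$$x_t^{\rm forc}=\alpha_tu_1,\qquad x_t^{\rm patt}=\alpha_tu_t.$$

The *risk* $\mathcal R$ of a test is the average of its error probabilities on the two branches. If its input has the same law on both, these probabilities sum to one, so $\mathcal R=1/2$.

**Definition 1** (Path classes). Each class requires $\sum_t\eta_t\ge L>0$. Parameters are assumed feasible for Construction 1.

- *Drift*, $\Pi_{\rm drift}(L)$: $S_T\ne S_1$. It is *steady* if $u_t=\gamma(t/T)$ for a fixed $C^1$ curve of unit vectors on $[0,1]$ with constant speed, and thus arc length, $V=\Theta(L)$.
- *Leave-and-return*, $\Pi_{\rm RT}(L,m)$: $S_t=S_1$ whenever $t\le m$ or $t>T-m$.
- *Equal hopping*, $\Pi_{\rm sym}(\delta,L)$: $T$ is even and $S_t$ alternates between two lines at angle $\delta\in(0,\pi/2)$.

A path is *non-folding at lag* $\Delta$, with constant $c_\Delta>0$, if $\sum_{t>\Delta}v_t\ge c_\Delta\sum_t\eta_t$.

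**Definition 2** (Batch features). A block $J$ of consecutive times has covariance $|J|^{-1}\sum_{t\in J}x_tx_t^\top$. The angle between two blocks of a stream is the angle between the leading eigenlines of their covariances. The feature vector $\Phi$ contains:

- (a) the norm summaries $\big(\|x_t\|^2,\|(I-rr^\top)x_t\|^2\big)_{t\le T}$;
- (b) the angle between the first and last $m$ observations, for even $m$;
- (c) the angles across finitely many breaks that cut the record into two even-length blocks;
- (d) the angles between adjacent even-length blocks.

## 3 Impossibility for norms, endpoints, and blocks

Each negative result identifies an input that has the same law on both branches. All proofs are in Appendix A.

**Proposition 1** (Norm summaries agree). *In Construction 1, the summaries (a) coincide on the two branches. They coincide in law after adding i.i.d. rotationally invariant noise independent of the signal. In either case, tests based on them have risk $1/2$.*

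**Theorem 1** (Endpoint and block failures). *Consider a noiseless pair from Construction 1.*

(i) *On $\Pi_{\rm RT}(L,m)$, the first and last $m$ observations have leading line $S_1$ on both branches. Every test based on these observations has risk $1/2$.*

(ii) *On $\Pi_{\rm sym}$ with constant $|\alpha_t|$, the break angles (c) vanish on both branches, so tests based on them have risk $1/2$.*

(iii) *Under the hypotheses of (ii), the same holds for the adjacent-block angles (d).*

## 4 Identifiability via polygon length

Sort the times by their residue modulo $\Delta$. Within one residue class, the increments $v_t$ are the successive edges of a polygon starting at $S_1$. Together these polygons visit every $S_t$, so they detect any movement. On a finely sampled curve, each has nearly the length of the curve (Lemma 2).

**Theorem 2** (Identifiability). *For a noiseless pair from Construction 1, $e_t^{\rm forc}=e_t^{\rm patt}=\alpha_t^2$ and $\bar\eta_\Delta^{\rm forc}=0$. Moreover:*

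(i) *On steady drift, $\bar\eta_\Delta^{\rm patt}=\Theta(\Delta L/T)$ as $T\to\infty$ with $\Delta=o(T)$. At fixed lag this is $\Theta(L/T)$.*

(ii) *On $\Pi_{\rm RT}(L,m)$, the early and late lines all equal $S_1$, but $\bar\eta_1^{\rm patt}\ge L/T$. Non-folding paths satisfy $\bar\eta_\Delta^{\rm patt}\ge c_\Delta L/T$.*

(iii) *On $\Pi_{\rm sym}(\delta,L)$ with constant $|\alpha_t|$, tests based on (c) or (d) have risk $1/2$, but*

$$\bar\eta_\Delta^{\rm patt}=\frac\delta T\Big(\lfloor\Delta/2\rfloor+(T-\Delta)\mathbf 1\{\Delta\text{ odd}\}\Big).\tag{2}$$

*This is $\Theta(\delta)$ at odd lags and $O(\Delta\delta/T)$ at even lags.*

**Theorem 3** (Complementarity). *For noiseless pairs from Construction 1:*

(i) *Tests based on (b) have risk $1/2$ on $\Pi_{\rm RT}(L,m)$. So do tests based on (c) or (d) on constant-amplitude $\Pi_{\rm sym}$.*

(ii) *On constant-amplitude $\Pi_{\rm sym}$, all of $\Phi$ agrees between the branches. Every test based on $\Phi$ has risk $1/2$ there, so none has vanishing risk on all three classes.*

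(iii) *For every nonconstant path and every lag, declaring pattern change when $\bar\eta_\Delta>\bar\eta_\Delta^{\rm patt}/2$ has risk zero.*

The source states (iii) at fixed odd lag, for one-way drift, non-folding leave-and-return, and hopping. Each of those paths is nonconstant because $L>0$.

## 5 Estimation and decision under noise

**Online scores.** For $t\ge w$, let $\hat S_t$ be spanned by $k$ leading eigenvectors of $\hat\Sigma_t=\frac1w\sum_{s=t-w+1}^tx_sx_s^\top$. Write $\hat P_t$ for its projector and $\hat e_t=\|\hat P_tx_t\|^2$. For $t\ge w+\Delta$, set $\hat v_t=d_{\rm Gr}(\hat S_t,\hat S_{t-\Delta})$. The decision score $\bar{\hat v}_T$ averages $\hat v_t$ over $w+\Delta\le t\le T$.

The data may first be projected onto a fixed $d$-dimensional space containing every $S_t$. This preserves the angles, the energies $e_t$, and the assumption below, so we work in $\mathbb R^d$. Without projection, $d=n$.

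**Assumption 1** (Sampling model). The rank $k<d$ is known. The following hold conditionally on the path of frames. The pairs $(a_t,\varepsilon_t)$ are independent over time, $\varepsilon_t$ is centred and independent of $a_t$, and

$$\|a_t\|\le A_{\max},\qquad \mathbb Ea_ta_t^\top=\lambda I_k\ \ (\lambda>0),\qquad \mathbb E\varepsilon_t\varepsilon_t^\top=\sigma^2I_d.$$

For a fixed $\kappa\ge1$ and all $\|y\|\le1$, we have $\mathbb E\exp\{\langle\varepsilon_t,y\rangle^2/(\kappa\sigma)^2\}\le2$. The quotient is read as zero if $\sigma=0$.

Conditioning on the whole path, and measuring the sub-Gaussian norm in units of $\sigma$, are the conventions used in the source's App. A.5.

**Lemma 1** (Tracking). *Under Assumption 1, fix any $1\le w\le T$ and put*

$$\rho_w=\frac{A_{\max}^2+\sigma^2}{\lambda}\left(\sqrt{\frac{d+\log T}{w}}+\frac{d+\log T}{w}\right).$$

*With probability at least $1-T^{-2}$, every $t\in\{w,\dots,T\}$ satisfies*

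$$d_{\rm Gr}(\hat S_t,S_t)\le\zeta_t:=\pi\sqrt k\,\Big(126\kappa^2\rho_w+\min\Big\{1,\sum_{j=0}^{w-1}\eta_{t-j}\Big\}\Big).$$

**Theorem 4** (Online rates and risk). *Under Assumption 1 and on the event of Lemma 1, wherever the scores are defined,*

$$|\hat e_t-e_t|\le\|x_t\|^2\zeta_t,\qquad|\hat v_t-v_t|\le\zeta_t+\zeta_{t-\Delta}.\tag{3}$$

*Now add such noise to a steady-drift pair with constant $|\alpha_t|$, and write $g=\bar\eta_\Delta^{\rm patt}$. Suppose that, as $T\to\infty$,*

$$\rho_w+w\bar\eta^{\rm patt}=o(g),\qquad w+\Delta=o(T),\tag{4}$$

*where $w,\Delta,d$ may depend on $T$. On the respective tracking events,*

$$\frac1T\sum_{t=w+\Delta}^T\hat v_t^{\rm forc}=O(\rho_w),\qquad \frac1T\sum_{t=w+\Delta}^T\hat v_t^{\rm patt}\ge g-O\Big(\rho_w+w\bar\eta^{\rm patt}+\frac{w+\Delta}Tg\Big).\tag{5}$$

*The test $\bar{\hat v}_T>g/2$ has risk at most $T^{-2}$ for large $T$. If the noise is i.i.d. and rotationally invariant, norm-based tests have risk $1/2$.*

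In the source, the drift terms in $\zeta_t$, (4), and (5) carry an extra factor $A_{\max}^2/\lambda$. That factor is at least one, since $k\lambda=\mathbb E\|a_t\|^2\le A_{\max}^2$. Our statements therefore imply the original ones.

## 6 Discussion and conclusion

Noiseless separation and the drift rate are metric facts, and Lemma 2 holds with the same proof in any metric space. The noisy result is short because the normalised population covariance is a projector. Comparing the sample matrix directly with that projector handles noise and drift together.

**Limitations and outlook.** As in the source, the thresholds in Theorems 3 and 4 depend on the pair. At even lags, hopping is separated only through the convention $S_s=S_1$ for $s\le0$, and (2) shows how small that gap is. The online risk bound still concerns steady drift with independent isotropic noise. We do not revisit the source's calibration corollaries or experiments.

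## REFERENCES

Anonymous. Stronger forcing is not pattern change in environmental streams under equal norms. Under review at ICLR, 2027.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

John Duchi, Vitaly Feldman, Lunjia Hu, and Kunal Talwar. Subspace recovery from heterogeneous data with non-isotropic noise, 2022. arXiv:2210.13497.

Alan Edelman, Tomás A. Arias, and Steven T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM Journal on Matrix Analysis and Applications*, 20(2):303–353, 1998.

T. Higuchi. Approach to an irregular time series on the basis of the fractal theory. *Physica D*, 31:277–283, 1988.

Lukas Liehr and Peter Massopust. On the mathematical validity of the Higuchi method, 2019. arXiv:1906.10558.

G. W. Stewart and Ji-guang Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

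Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vincent Q. Vu and Jing Lei. Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6):2905–2947, 2013.

Yi Yu, Tengyao Wang, and Richard J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

Nikita Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, 2021. arXiv:2108.08198.

## A Proofs of the theoretical claims

**Proof map.** The polygon lemma comes first. Appendix A.1 proves the negative results, and A.2 completes the main result. Appendices A.3 and A.4 treat online estimation.

**Shared lemma.** A *polygon* is a finite sequence of points, and its length is the sum of the distances between consecutive points. It is *inscribed* in a curve $\Gamma$ if its points are values of $\Gamma$ at nondecreasing parameters. The *length* of $\Gamma$ is the supremum of the lengths of its inscribed polygons.

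**Lemma 2** (Interleaved polygons). *In any rank:*

(a) *$\bar\eta_\Delta=0$ if and only if the path is constant.*

(b) *If $S_t=\Gamma(t/T)$ for a fixed continuous curve on $[0,1]$ of finite length $\ell$, then $T\bar\eta_\Delta/\Delta\to\ell$ as $\Delta/T\to0$.*

*Proof.* For $1\le j\le\Delta$, let $p_j$ be the length of the polygon $S_1,S_j,S_{j+\Delta},S_{j+2\Delta},\dots$, with indices at most $T$. Its edge lengths are $v_j,v_{j+\Delta},\dots$, so

$$T\bar\eta_\Delta=p_1+\dots+p_\Delta.\tag{6}$$

Every polygon starts at $S_1$, and every $S_t$ is a vertex of one. This proves (a).

In (b), the polygons are inscribed, so $p_j\le\ell$. Conversely, fix any inscribed polygon, with length $p$ and $N$ edges. Round each of its parameters to the nearest $t/T$ with $1\le t\le T$ and $t\equiv j\pmod\Delta$, breaking ties downward. Rounding preserves order and moves each parameter by at most $\Delta/T$. The rounded vertices thus occur in order along the $j$th polygon. By the triangle inequality,

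$$p_j\ge p-2N\omega(\Delta/T),$$

where $\omega$ is the modulus of continuity of $\Gamma$. Average over $j$, let $\Delta/T\to0$, and take the supremum over $p$. □

### A.1 Identical inputs (Proposition 1 and Theorem 1)

*Proof of Proposition 1.* Choose a sign $s_t$ for which $u_1-s_tu_t\perp r$. Let $H_t$ be the reflection along this difference, or the identity if it is zero. The orthogonal map $Q_t=s_tH_t$ sends $u_1$ to $u_t$ and $r$ to $\pm r$. It therefore preserves both summaries and sends $\alpha_tu_1+\varepsilon_t$ to $\alpha_tu_t+Q_t\varepsilon_t$. The sequence $(Q_t\varepsilon_t)$ has the law of $(\varepsilon_t)$. Taking $\varepsilon_t=0$ gives the noiseless claim. □

*Proof of Theorem 1.* In (i), $u_t=\pm u_1$ throughout the two end windows. So both branches have the same matrices $x_tx_t^\top=\alpha_t^2P_1$ there, and the leading line is $S_1$. Tests based on these matrices, including all tests of the early and late subspaces, have risk $1/2$. This is the sense in which (i) must be read: the observations enter only up to sign. That covers the source's statement in full. For raw signed observations, the conclusion additionally requires $u_t=u_1$ in those windows.

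In (ii) and (iii), $x_tx_t^\top$ has period two on either branch. An even-length block splits into consecutive pairs, so all such blocks of a branch have the same covariance. Its leading line is unique. Indeed, the forcing covariance has rank one, while $u_1u_1^\top+u_2u_2^\top$ has the distinct nonzero eigenvalues $1\pm\langle u_1,u_2\rangle$, with eigenvectors $u_1\pm u_2$. Hence *the angle between any two even-length blocks is zero on both branches*. □

### A.2 Identifiability and complementarity (Theorems 2 and 3)

*Proof of Theorem 2.* Since $x_t\in S_t$, we have $e_t=\alpha_t^2$. The forcing path is constant, so its motion is zero. The claims about blocks come from Theorem 1.

(i) Let $\Gamma=\operatorname{span}\gamma$ have length $\ell$. The angle between two lines is at most the length of a spherical arc joining them, so $\Gamma$ is $V$-Lipschitz and $\ell\le V$. The sampled path is an inscribed polygon, so $\ell\ge L$. Lemma 2(b) gives $\bar\eta_\Delta^{\rm patt}\sim\ell\Delta/T=\Theta(\Delta L/T)$.

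(ii) Divide $\sum_t\eta_t\ge L$ and $\sum_{t>\Delta}v_t\ge c_\Delta L$ by $T$.

(iii) For $t\le\Delta$, $v_t$ equals $\delta$ if $t$ is even and zero otherwise. For $t>\Delta$, it equals $\delta$ if $\Delta$ is odd and zero otherwise. Summing gives (2). □

*Proof of Theorem 3.* Part (i) follows from Theorem 1. For (ii), the summaries (a) agree by Proposition 1, and the angles (b)–(d) vanish by the last sentence of A.1. For (iii), Lemma 2(a) gives

$$\bar\eta_\Delta^{\rm forc}=0<\tfrac12\bar\eta_\Delta^{\rm patt}<\bar\eta_\Delta^{\rm patt}.\qquad\square$$

### A.3 Tracking (Lemma 1)

*Proof.* Condition on the path and fix $t$. Sums over $s$ run through the window ending at $t$. Set

$$K=A_{\max}^2+\kappa^2\sigma^2,\qquad W=\frac1K\sum_s\big(x_sx_s^\top-\mathbb Ex_sx_s^\top\big).$$

*Step 1: one direction.* Fix $\|y\|\le1$ and let $Z=\langle x_s,y\rangle^2/K$. Cauchy–Schwarz gives $Z\le1+\langle\varepsilon_s,y\rangle^2/(\kappa\sigma)^2$, so $\mathbb Ee^Z\le2e<6$. For $|b|\le1$, the exponential series gives $e^{bZ}\le1+bZ+b^2e^Z$. Thus $\mathbb Ee^{b(Z-\mathbb EZ)}\le e^{6b^2}$. Multiplying over $s$ and adding the bounds for the two signs yields

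$$\mathbb Ee^{b|y^\top Wy|}\le2e^{6wb^2}\qquad(0<b\le1).\tag{7}$$

*Step 2: averaging over directions.* Let $z$ be a unit eigenvector of $W$ with eigenvalue $\pm\|W\|$. The ball of radius $1/4$ about $3z/4$ fills a fraction $4^{-d}$ of the unit ball. Each $y$ in it has component at least $1/2$ along $z$ and at most $1/4$ orthogonal to $z$. Therefore

$$|y^\top Wy|\ge\big(\tfrac14-\tfrac1{16}\big)\|W\|\ge\|W\|/6.$$

Averaging (7) over the unit ball and exchanging the integrals gives

$$4^{-d}\,\mathbb Ee^{b\|W\|/6}\le2e^{6wb^2}.$$

Put $D=3(d+\log T)$. By Markov's inequality, $\|W\|\le36wb+6D/b$ except with probability $2\cdot4^de^{-D}\le T^{-3}$. Choosing $b=\min\{1,\sqrt{D/w}\}$ gives $\|W\|/w\le42\max\{\sqrt{D/w},D/w\}$, and so

$$\frac{K\|W\|}{\lambda w}\le126\kappa^2\rho_w.\tag{8}$$

*Step 3: the leading space.* The matrix $M=(\hat\Sigma_t-\sigma^2I)/\lambda$ has leading space $\hat S_t$. Since $\mathbb Ex_sx_s^\top=\lambda P_s+\sigma^2I$,

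$$M-P_t=\frac{KW}{\lambda w}+\frac1w\sum_s(P_s-P_t).$$

Write $\beta=\|M-P_t\|$. By (8), (1), and the triangle inequality along the path, $\pi\sqrt k\,\beta\le\zeta_t$.

We claim that $\|\hat P_t-P_t\|\le2\beta$. This is immediate if $\beta\ge1/2$. Otherwise, $y^\top My>1/2$ for all unit $y\in S_t$, so the min–max principle puts the top $k$ eigenvalues of $M$ above $1/2$. Every unit vector of $\hat S_t$ is then $My$ for some $\|y\|\le2$. Its distance to $S_t$ is at most $\|My-P_ty\|\le2\beta$, which proves the claim.

Now (1) gives $d_{\rm Gr}(\hat S_t,S_t)\le\zeta_t$. A union bound over $t$ finishes the proof. □

### A.4 Online rates (Theorem 4)

*Proof.* The first bound in (3) follows from $\hat e_t-e_t=x_t^\top(\hat P_t-P_t)x_t$ and (1). The second is the triangle inequality.

On the forcing branch, $v_t=0$ and $\zeta_t=O(\rho_w)$, which gives the first half of (5). On the pattern branch, the curve is $V$-Lipschitz. Theorem 2(i), at lags $1$ and $\Delta$, therefore gives

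$$\eta_t\le V/T=O(\bar\eta^{\rm patt}),\qquad v_t\le V\Delta/T=O(g),$$

uniformly in $t$. In particular, $\zeta_t=O(\rho_w+w\bar\eta^{\rm patt})$. Summing (3) yields

$$\frac1T\sum_{t=w+\Delta}^T\hat v_t\ \ge\ g-\frac{w+\Delta}T\max_tv_t-2\max_t\zeta_t,$$

which is the second half of (5).

By (4), $\bar{\hat v}_T^{\rm forc}=o(g)$ and $\bar{\hat v}_T^{\rm patt}\ge(1-o(1))g$ on the tracking events. For large $T$, the threshold $g/2$ can thus err only when tracking fails. That has probability at most $T^{-2}$ on each branch. The claim about norm-based tests is Proposition 1. □
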